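\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\RR{\mathbb{R}} \def\NN{\mathbb{N}} \def\ZZ{\mathbb{Z}} \def\EE{\mathbb{E}}
\def\CB{\mathcal B} \def\CC{\mathcal C} \def\CF{\mathcal F} \def\CG{\mathcal G}
\def\CH{\mathcal H} \def\CM{\mathcal M} \def\CR{\mathcal R}
\def\dist{\operatorname{dist}} \def\rk{\operatorname{rk}}

\begin{document}
\title{Theory of Additive Ridge Networks:\\ A Uniform Converse to Barron's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shallow neural networks compute sums of ridge functions, and so do many of the deep
convolutional networks constructed in approximation theory. Barron's theorem says that such
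sums avoid the curse of dimensionality when a weighted integral of the Fourier transform of
the target is small. We prove a converse in the uniform norm, with a quasi-polynomial loss
and with no restriction on weights or activation functions. If a bounded $\Lambda$-Lipschitz
function on the unit ball of $\RR^d$ is approximated by a sum of $m$ arbitrary ridge
functions, then it is approximated equally well, up to $\epsilon$, by a function of Barron
norm $\exp(\log^{O(1)}(md\Lambda/\epsilon))$. The result extends to sums of functions of
several linear features, and to the unit ball of every norm after a slight shrinking. It
fails exponentially on nonconvex domains. The proof halves the rank of a Hankel kernel by
cutting the spectrum at a median in every direction.
\end{abstract}

\section{Introduction}

{\bf Deep learning} is mostly applied to data with very many variables. A basic task of its
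approximation theory is to say which functions a given architecture can handle at a cost
that is not exponential in the dimension $d$.

A shallow network of width $n$ with activation function $\sigma$ computes
\begin{equation}\label{shallow}
f_n(x)=\sum_{k=1}^n c_k\,\sigma(w_k\cdot x-b_k),\qquad x\in\RR^d .
\end{equation}
This is a special {\bf additive ridge function} $\sum_{j=1}^m g_j(y_j\cdot x)$. The same
functions underlie the theory of deep {\bf convolutional neural networks} (CNNs) of Zhou
\cite{Zhou} and of Fang, Feng, Huang and Zhou \cite{FFHZ}. In \cite{FFHZ} the convolutional
layers produce the features $y_j\cdot x$, the fully connected layers produce the profiles
$g_j$, and a Sobolev function is treated by first replacing it with an additive ridge
function. The reach of this construction, like that of all shallow networks, is thus decided
by one question: which functions are uniformly close to short sums of ridge functions?

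We study the larger class
\begin{equation}\label{ridge}
\CR_{m,s}=\Bigl\{\sum_{j=1}^m g_j(W_jx):\ W_j\in\RR^{s\times d}\Bigr\},\qquad 1\le s\le d,
\end{equation}
where the $g_j:\RR^s\to\RR$ are arbitrary locally bounded Borel functions. It contains every
network made of $m$ parallel branches, of any depth and width, each of which reads $s$ linear
features of the input. Throughout, $\|\cdot\|$ is a norm on $\RR^d$ with closed unit ball $B$
and dual norm $\|\cdot\|_*$, and $\|f\|_X=\sup_X|f|$. We write
$\dist(f,\CR_{m,s})=\inf_{g\in\CR_{m,s}}\|f-g\|_B$.

\begin{definition}
If $h(x)=\int e^{i\omega\cdot x}\,d\rho(\omega)$ on $\RR^d$ for a complex measure $\rho$, its
{\bf Barron norm} is $|h|_\CB=\int(1+\|\omega\|_*)^2\,d|\rho|(\omega)$. For a bounded function
$f$ on a compact set $X$ we put
$$E_Q(f,X)=\inf\{\|f-h\|_X:\ |h|_\CB\le Q\}.$$
\end{definition}

The argument of Barron \cite{Barron} shows that a function of Barron norm $Q$ is approximated
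within $\epsilon$ on the Euclidean ball by $O(Q^2/\epsilon^2)$ neurons. Known lower bounds
suggest that a condition of this kind is also essentially necessary; see the discussion in
\cite{VJOB}. The obstacle to a proof is cancellation. Already
$t^{-1}(\varphi(x_1+tx_2)-\varphi(x_1))$, with $\varphi$ smooth, stays bounded as $t\to0$ while
its two terms blow up. So the size of a sum in \eqref{ridge} says nothing about the size of
its terms.

In this paper we prove the necessity up to a quasi-polynomial loss. We do not estimate the
given terms. We construct a new representation from the values of their sum.

\section{Main Results on Inverse Approximation}

We assume $d\ge2$, $\Lambda\ge1$ and $0<\epsilon,\eta\le\frac12$. The letter $C$ denotes
positive absolute constants which may change from line to line. Lipschitz constants refer to
$\|\cdot\|$, and target functions $f$ are real valued. The proofs are given in Section
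\ref{proofs}.

\begin{thm}\label{thm1}
Let $B$ be the Euclidean unit ball, and let $f$ be $\Lambda$-Lipschitz on $B$ with
$\|f\|_B\le1$. Then for all $m$ and $s$,
$$E_Q(f,B)\le\dist(f,\CR_{m,s})+\epsilon,\qquad
Q=\exp\Bigl(C\Bigl(s\log\frac{md\Lambda}{\epsilon}\Bigr)^{15}\Bigr).$$
\end{thm}

Consequently one fixed activation with moderate weights can replace all others.

\begin{cor}\label{cor1}
In Theorem \ref{thm1}, after enlarging $C$, there is a network \eqref{shallow} with the ReLU
$\sigma(t)=\max\{t,0\}$ and
$$n\le Q,\qquad \sum_k|c_k|\le Q,\qquad \|w_k\|=1,\qquad |b_k|\le2,$$
such that $\|f-f_n\|_B\le\dist(f,\CR_{m,s})+\epsilon$.
\end{cor}

\begin{remark}
Call a quantity quasi-polynomial if it is at most $\exp(\log^{O(1)}(d/\epsilon))$. Let $f_d$ be
functions on the Euclidean balls, bounded by $1$, with Lipschitz constants polynomial in $d$.
Then it is equivalent that, for all $d$ and $\epsilon$, the function $f_d$ is uniformly within
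$\epsilon$ of
\begin{itemize}
\item[(i)] a sum of quasi-polynomially many arbitrary ridge functions;
\item[(ii)] a function of quasi-polynomial Barron norm;
\item[(iii)] a shallow ReLU network of quasi-polynomial width and weights.
\end{itemize}
Theorem \ref{thm1} also turns lower bounds on the Barron norm into unconditional lower bounds
on the width. If $Q\ge1$, $E_Q(f,B)>2\epsilon$ and $\dist(f,\CR_{m,s})\le\epsilon$, then
$s\log(md\Lambda/\epsilon)\ge(C^{-1}\log Q)^{1/15}$.
\end{remark}

\begin{remark}
Let $d\geq 3$ and $2\le S\le d$. By \cite[Theorem 2]{FFHZ}, a sum of $n$ ridge functions with
unit directions and profiles $g_j$ is approximated on the sphere within
$N^{-1}\sum_j\operatorname{Lip}(g_j)$ by a CNN with filter length $S$, one fully connected
layer and $O(nd+nN)$ free parameters. This bound is useless when the terms cancel. Applying it
to the network of Corollary \ref{cor1} gives the error $\dist(f,\CR_{m,s})+2\epsilon$ with
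$O(Qd+Q^2/\epsilon)$ parameters, whatever the size and regularity of the original profiles.
\end{remark}

Our second main result covers every norm, and in particular the cube $[-1,1]^d$.

\begin{thm}\label{thm2}
Let $B$ be the unit ball of any norm on $\RR^d$, and let $f$ be $\Lambda$-Lipschitz on $B$ with
$\|f\|_B\le1$. Then for all $m$ and $s$,
$$E_Q(f,(1-\eta)B)\le\dist(f,\CR_{m,s})+\epsilon,\qquad
Q=\exp\Bigl(\frac C\eta\Bigl(s\log\frac{md\Lambda}{\epsilon\eta}\Bigr)^{15}\Bigr).$$
On the whole ball, $E_Q(f,B)\le\dist(f,\CR_{m,s})+\epsilon$ holds with
$\log Q=\frac{C\Lambda}\epsilon\bigl(s\log\frac{md\Lambda}\epsilon\bigr)^{15}$.
\end{thm}

Some hypothesis on the domain is needed, even for ReLU networks.

\begin{thm}\label{thm3}
Let $\|\cdot\|$ be the maximum norm. There are a finite union $X\subset[-1,1]^d$ of boxes with
sides at least $\frac14$, and a shallow ReLU network $f$ of width at most $4d+1$, such that
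$|f|=1$ on $X$, $f$ is $4$-Lipschitz on $X$, and
$$\|f-h\|_X\le\frac12\quad\Longrightarrow\quad
|h|_\CB\ge\frac{\lfloor(32/31)^{d/2}\rfloor}{40d}.$$
\end{thm}

\section{Spectral Analysis of Hankel Kernels}

This section presents the steps of the argument. From now on functions may be complex valued.

\subsection{Approximate rank}

The only property of ridge sums that we use is the following one.

\begin{definition}
A bounded function $F$ on a convex set $\Omega$ has {\bf Hankel rank} $(m,\delta)$ if there is
a space $V$ of bounded functions on $\Omega$, with $\dim V\le m$, such that for every
$y\in\Omega$ the function $x\mapsto F(\frac{x+y}2)$ is uniformly within $\delta$ of $V$.
\end{definition}

This property passes to $F\circ a$ for any affine map $a$ from a convex set into $\Omega$.

For a subset $\CG$ of a normed space and $\delta>0$, let $\dim_\delta\CG$ be the supremum of
the $n$ for which there are $v_1,\dots,v_n\in\CG$ with
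$$\Bigl\|\sum_ic_iv_i\Bigr\|>\delta\sum_i|c_i|\qquad\text{for all }c\in\mathbb C^n\setminus\{0\}.$$
If every element of $\CG$ is within $\delta$ of a fixed space of dimension $m$, then
$\dim_\delta\CG\le m$. The next lemma gives a converse. It is a version of the maximal volume
principle of Goreinov and Tyrtyshnikov \cite{GT}.

\begin{lem}\label{skeleton}
Let $H$ be a bounded function on $X\times Y$ with $\dim_\delta\{H(x,\cdot):x\in X\}\le m$ in the
uniform norm, where $m\ge1$. Let $\theta\ge9m^2\delta$. Then there are $0\le k\le m$ and an
invertible matrix $M=(H(x_i,y_j))_{i,j\le k}$ such that the row $a(x)=(H(x,y_j))_j$ and the
column $b(y)=(H(x_i,y))_i$ satisfy
$$|H(x,y)-a(x)M^{-1}b(y)|\le2\theta,\qquad x\in X,\ y\in Y.$$
The entries of $a(x)M^{-1}$ and $M^{-1}b(y)$ have modulus at most $2$, and those of $M^{-1}$
at most $2/\theta$.
\end{lem}

Smooth ridge sums have small Hankel rank. Only the sum is assumed to obey bounds.

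\begin{lem}\label{ridgerank}
Let $K\ge1$. Suppose that $G\in\CR_{m,s}$ has $C^\infty$ terms and
\begin{equation}\label{gevrey}
|\partial_{u_1}\cdots\partial_{u_r}G(x)|\le K^r(r!)^2,\qquad
r\ge0,\quad u_i\in B,\quad\|x\|\le1+1/K .
\end{equation}
Then for every integer $n\ge m$ there is $m'\le(2Kn)^{Cs}$ such that $G$ has Hankel rank
$(m',18(m')^2 2^{-n})$ on $B$.
\end{lem}

\subsection{Band-limited functions and the spectral median}

Let $\CM$ be the Beurling algebra of complex measures on $\RR^d$ with
$$|\mu|_\CM=\int e^{\sqrt{\|y\|}}\,d|\mu|(y)<\infty .$$
It is a commutative Banach algebra under convolution, and acts on bounded functions by
$\mu g(x)=\int g(x+y)\,d\mu(y)$. We identify scalars with multiples of its unit. Put
$\|g\|_w=\sup_x|g(x)|e^{-\sqrt{\|x\|}}$, so that $\|\mu g\|_w\le|\mu|_\CM\|g\|_w$.

Fix $K\in\NN$ and $0<\delta\le1$, and define
$$\rk(g)=\dim_\delta\{\mu g:\ |\mu|_\CM\le1\}\quad\text{in the norm }\|\cdot\|_w .$$
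Let $\CF_n$ be the set of continuous $g$ on $\RR^d$ such that $|g|\le1$, the Fourier transform
of $g$ is supported in $\{\|\omega\|_*\le K\}$, and $\rk(g)\le n$. Note that
$\mu\CF_n\subset\CF_n$ when $|\mu|_\CM\le1$.

\begin{lem}\label{core}
If $m\ge1$ and $g\in\CF_m$, then
$$E_Q(g,B)\le\delta\exp\bigl(C\log^2(2m)\log(2dK)\bigr),\qquad
\log Q=C\log(2m)\log(2dK)\log\tfrac2\delta .$$
\end{lem}

This is the central step. In each direction $u$, parts of $g$ with separated spectra cannot
both carry more than half of the rank. So there is a median frequency $z(u)$ such that the
parts well below and well above it have half the rank. Modulo such parts, $g$ is an
approximate eigenfunction of every directional derivative. Since $\partial_u$ is linear in $u$,
either $g$ itself reduces to parts of half the rank, or $z(u)$ is close to a linear function
$\omega\cdot u$. In the second case we expand $g$ around the plane wave $e^{i\omega\cdot x}$.

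\subsection{Localization and products}

The next lemma transfers Lemma \ref{core} to functions given on a large ball. The one after it
reduces a function to its restrictions to smaller balls, which creates the room required.

\begin{lem}\label{local}
Let $R\ge1$, $0<\theta\le1$ and $\lambda=\log(2d\Lambda/\theta)$. Suppose that, on $2RB$, the
function $F$ is bounded by $1$, is $\Lambda$-Lipschitz and has Hankel rank $(m,e^{-\sqrt R})$.
Then
$$E_Q(F,B)\le\theta+\exp\bigl(C\lambda\log^2(2m)-\sqrt R\bigr),\qquad
\log Q=C\lambda\sqrt R\log(2m).$$
\end{lem}

\begin{lem}\label{product}
Let $F$ have Hankel rank $(m,\delta)$ on $B$, and let $\theta\ge9m^2\delta$. If
$E_Q(F(\frac{\cdot+u}2),B)\le\theta$ for all $u\in B$, then
$E_{2m^2Q^2/\theta}(F,B)\le8m^2\theta$.
\end{lem}

\section{Comparison with Related Work}

Most results on CNNs and on spherical approximation concern a whole smoothness class in a
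fixed dimension. This includes \cite{FFHZ,Zhou}, the improved CNN rates of \cite{YZ}, and the
recent sharp rates on spheres of \cite{CYZ}. Our question concerns an individual function when
$d$ is large. There the direct theorems go back to Barron \cite{Barron}. Uniform versions for
ReLU networks were proved by Klusowski and Barron \cite{KB}.

In the opposite direction, lower bounds are known for particular targets. Those of
\cite{Daniely,SRV,BGO} assume a bound on the weights. Those of \cite{ES,Safran} do not, and
\cite{Product} treats arbitrary ridge functions for a specific target on a cube. The passage
from width lower bounds to norm lower bounds, used in \cite{POWSS}, follows from the direct
theorem. Theorems \ref{thm1} and \ref{thm2} give the reverse passage, for all Lipschitz targets.

Two works are closest to ours. Venturi, Jelassi, Ozuch and Bruna \cite{VJOB} study uniform
approximation on the sphere with polynomial width and weights. They give a sufficient
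condition and a separate obstruction in terms of spherical harmonics. Vardi and Shamir
\cite{VS} remove large weights from ReLU networks in mean square, under mild assumptions on
the input distribution. Their loss is polynomial, but depth $k$ becomes $3k+3$, so a shallow
network does not stay shallow. Corollary \ref{cor1} has a quasi-polynomial loss, but it keeps
one hidden layer, allows all activations and holds at every point of the ball. We know of no
earlier converse to Barron's theorem in the uniform norm for unrestricted ridge functions.

Several of our tools are classical. That Hankel kernels of finite rank come from exponential
polynomials is Kronecker's theorem; see \cite{AC} for several variables. Theorem \ref{general}
below is a stable form of it with bounds on the coefficients. Removing ridge terms by
directional derivatives appears in \cite{DS}. Low rank of shallow networks was used for lower
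bounds in \cite{MCPZ}. Spectral cutoffs in algebras with subexponential weights go back to
Beurling and Domar \cite{Domar}. The new ingredient is the median argument of Lemma \ref{core}.

\section{Proof of the Main Results}\label{proofs}

We begin with some standard facts. The Barron norm satisfies
$$|h_1h_2|_\CB\le|h_1|_\CB|h_2|_\CB,\qquad|h(t\,\cdot)|_\CB\le\max\{1,t^2\}|h|_\CB .$$
The infimum defining $E_Q$ is attained, because the admissible measures form a tight family.
The functions $F\in C(B)$ with $E_Q(F,B)\le\theta$ form a closed convex set, so such bounds
pass to averages.

Fix an Auerbach basis $e_1,\dots,e_d$. Thus $\|e_i\|=1$ and the coordinate functionals $\xi_i$
have $\|\xi_i\|_*=1$. Each $\xi_i$ agrees on $B$ with $\psi(\xi_i)$ for a fixed
$\psi\in C_c^\infty(\RR)$, and $|\psi(\xi_i)|_\CB\le C$. By polarization, a homogeneous
polynomial $p$ of degree $r$ is a combination of the $d^r$ products $\xi_{i_1}\cdots\xi_{i_r}$
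with coefficients of modulus at most $e^r\|p\|_B$. Hence
\begin{equation}\label{poly}
p\text{ agrees on }B\text{ with a function of Barron norm at most }(Cd)^r\|p\|_B .
\end{equation}

Finally, fix $\chi\ge0$ supported in $[-1,1]$ with $\int\chi=1$,
$\sum_{k\in\ZZ}\chi(\cdot-k)=1$ and $|\chi^{(r)}|\le C^{r+1}(r!)^{3/2}$. One may convolve the
indicator of $[-\frac12,\frac12]$ with a Gevrey bump \cite[Section 1.3]{Hormander}. Write
$\psi(\xi)=\int\check\psi(t)e^{it\xi}\,dt$. Repeated integration by parts gives
\begin{equation}\label{decay}
|\check\psi(t)|\le Ce^{-|t|^{2/3}/C}\qquad\text{for }\psi(\xi)=\chi(\xi)\text{ and }
\psi(\xi)=\xi\chi(\xi).
\end{equation}

\subsection{Proving the lemmas on approximate rank}

\begin{proof}[Proof of Lemma \ref{skeleton}]
Consider all matrices $M=(H(x_i,y_j))_{i,j\le k}$ with $0\le k\le m+1$, the empty matrix having
determinant $1$. Choose one for which $\theta^{-k}|\det M|$ is at least half of its supremum.
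By Cramer's rule, the entries of $a(x)M^{-1}$ and $M^{-1}b(y)$ are quotients of such a
determinant of size $k$ by $\det M$. Up to sign, the entries of $M^{-1}$ are quotients of one
of size $k-1$ by $\det M$. This gives the bounds $2$ and $2/\theta$.

For every row vector $c$ it follows that
$\sum_i|c_i|\le2k^2\theta^{-1}\max_j|(cM)_j|$. As $\theta>2(m+1)^2\delta$, the case $k=m+1$
would contradict the hypothesis. So $k\le m$. Bordering $M$ by the row $x$ and the column $y$
gives a matrix with determinant $(H(x,y)-a(x)M^{-1}b(y))\det M$, whose modulus is at most
$2\theta|\det M|$ by the choice of $M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ridgerank}]
Let $\CG$ be the set of all complex sums \eqref{ridge} that have the same matrices $W_j$ as
$G$, have smooth terms and satisfy \eqref{gevrey}. It is absolutely convex and contains
$G(\frac{\cdot+y}2)$ for $y\in B$. Put
$$h=\frac1{16K^2(2n)^4},\qquad\rho_l=1+(m-l)h\le1+\frac1K,\qquad0\le l\le m .$$
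For $1\le l\le m$ choose an $h$-net $Z_l\subset\rho_lB$ of $\rho_lB$ for the seminorm
$\dist(\cdot,\ker W_l)$. The quotient space has dimension at most $s$, so we may take
$|Z_l|\le(5/h)^s$. At any given point, the Taylor polynomials of degree less than $2n$ of the
members of $\CG$ lie in a space of dimension at most $m(2n)^s$. Requiring them to vanish at all
points of $\bigcup_lZ_l$ therefore imposes at most $m'=m^2(10n/h)^s$ linear conditions.

Suppose $F\in\CG$ satisfies these conditions. Consider a point of $\rho_0B$ within distance $h$
of some $Z_l$. By Taylor's formula, every derivative of $F$ of order $r\le m$ along vectors of
$B$ is bounded there by
$$h^{2n-r}K^{2n}((2n)!)^2\le16^{-n}.$$
Let $\beta_l$ be the supremum of
$\|\partial_{u_{l+1}}\cdots\partial_{u_m}F\|_{\rho_lB}$ over $u_j\in B\cap\ker W_j$. Then
$\beta_0=0$, since $\partial_{u_j}$ annihilates the $j$-th term, and $\beta_m=\|F\|_B$.

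For $l\geq 1$ and $x\in\rho_lB$ there is $x^*\in x+\ker W_l$ within distance $h$ of $Z_l$. Then
$x^*\in\rho_{l-1}B$ and $u_l=(x-x^*)/4\in B\cap\ker W_l$. Integrating along the segment from
$x^*$ to $x$ gives $\beta_l\le16^{-n}+4\beta_{l-1}$. Hence
$\|F\|_B\le4^m16^{-n}\le2^{-n}$.

Any $m'+1$ members of $\CG$ have a combination with $\sum|c_i|=1$ that satisfies the
conditions. So $\dim_{2^{-n}}\CG\le m'$ in the norm $\|\cdot\|_B$. Apply Lemma \ref{skeleton} to
$G(\frac{x+y}2)$ with $\theta=9(m')^22^{-n}$, and let $V$ be spanned by the entries of $b$.
\end{proof}

\subsection{Proving the lemma on band-limited functions}

\begin{proof}[Proof of Lemma \ref{core}]
Put $\mathcal E_n(Q)=\sup_{g\in\CF_n}E_Q(g,B)$. We shall show that, with
$A=(2dK)^{C\log(2m)}$,
\begin{equation}\label{recursion}
\mathcal E_n(AQ)\le\tfrac12\mathcal E_n(Q)+A\,\mathcal E_{\lfloor n/2\rfloor}(Q)+A\delta,
\qquad1\le n\le m,\quad Q\ge1 .
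\end{equation}
Fix $g\in\CF_n$. Let $\CH$ be the absolutely convex hull of $\CF_{\lfloor n/2\rfloor}$. It is
invariant under the unit ball of $\CM$, and $E_Q(h,B)\le\mathcal E_{\lfloor n/2\rfloor}(Q)$ for
$h\in\CH$.

\medskip\noindent{\it Step 1. Directional filters.}
For $u\in B$ let $D_u=-i\partial_u$. For $\psi\in C_c^\infty(\RR)$ let $\psi(D_u)$ be the
measure acting by
$$\psi(D_u)g(x)=\int\check\psi(t)g(x+tu)\,dt .$$
It multiplies the Fourier transform by $\psi(\omega\cdot u)$. On functions with spectrum in
$\{\|\omega\|_*\le K\}$ its action thus depends only on the restriction of $\psi$ to
$[-K-1,K+1]$.

Put $\chi_k=\chi(\cdot-k)$. By \eqref{decay}, the measures $\chi_k(D_u)$ and
$((\xi-k)\chi_k)(D_u)$ have norm at most $C$ in $\CM$. For $I\subset\ZZ$ let
$$P_I=\sum_{k\in I,\ |k|\le K+1}\chi_k(D_u),\qquad\text{so that}\quad|P_I|_\CM\le\kappa:=CK,$$
where we take $\kappa\geq 1$. We have $P_\ZZ g=g$. For $|t|\le CK$, the operator $D_u-t$ acts on
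our band-limited functions as the measure $\sum_{|k|\le K+1}((\xi-t)\chi_k)(D_u)$, which has
norm at most $CK^2$.

\medskip\noindent{\it Step 2. The median.}
Call a function \emph{minor} if it lies in $3\kappa^2\CF_{\lfloor n/2\rfloor}$. We claim that
for every $z\in\ZZ$, at least one of $P_{\le z}g$ and $P_{\ge z+3}g$ is minor.

Let $g_1$ and $g_2$ be these two functions divided by $3\kappa^2$. Both lie in $\CF_n$. The
supports of the symbols give $P_{\le z+1}g_1=g_1$ and $P_{\le z+1}g_2=0$. So for
$v_1\in\CM g_1$ and $v_2\in\CM g_2$ we have $v_1=P_{\le z+1}(v_1+v_2)$, and therefore
\begin{equation}\label{directsum}
\|v_1\|_w+\|v_2\|_w\le3\kappa\|v_1+v_2\|_w .
\end{equation}
If the claim fails, then $\rk(g_1)$ and $\rk(g_2)$ both exceed $n/2$. Take families
$\mu_ig_1$ and $\nu_jg_2$ that witness these ranks. The functions $3\kappa\mu_ig_1$ and
$3\kappa\nu_jg_2$ all have the form $\mu g$ with $|\mu|_\CM\le1$. By \eqref{directsum} they
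together witness $\rk(g)>n$, a contradiction.

Let $z=z(u)$ be the largest integer $z\le K+1$ for which $P_{\le z}g$ is minor. It exists and
$z\ge-K-2$, since $P_{\le-K-2}=0$. Then $P_{\ge z+4}g$ is minor too: it is zero if $z=K+1$, and
otherwise the claim applies at $z+1$. Apply $D_u-z$ to
$$g=P_{\le z}g+P_{\{z+1,z+2,z+3\}}g+P_{\ge z+4}g .$$
By Step 1 we obtain, for every $u\in B$,
\begin{equation}\label{eigen}
(D_u-z(u))g=\mu_ug+h_u,\qquad|\mu_u|_\CM\le C_0,\quad h_u\in\Gamma\CH .
\end{equation}
Here $C_0\geq 1$ is an absolute constant and $\Gamma=CK^4$. We take the constant in $\Gamma$
large enough that $\Gamma\ge3C_0$ and that $\Gamma$ bounds the norm of the measure representing
$D_u-t$ whenever $|t|\le K+2+2C_0$.

\medskip\noindent{\it Step 3. Linearity of the median.}
Suppose first that there are finitely many $u_i\in B$ and real $t_i$ with
$$\sum|t_i|=1,\qquad\sum t_iu_i=0,\qquad\Bigl|\sum t_iz(u_i)\Bigr|>2C_0 .$$
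Since $\sum t_iD_{u_i}=0$, equation \eqref{eigen} gives
$$-\Bigl(\sum t_iz(u_i)\Bigr)g=\sum t_i\mu_{u_i}g+\sum t_ih_{u_i}.$$
Thus $g\in\frac12\CF_n+\Gamma\CH$, and $E_{AQ}(g,B)$ is at most the right side of
\eqref{recursion}.

Suppose from now on that no such $u_i,t_i$ exist. For $v\in\RR^d$ put
$$q(v)=\inf\Bigl\{\sum t_iz(u_i)+2C_0\sum|t_i|:\ \sum t_iu_i=v,\ u_i\in B\Bigr\}.$$
By our assumption the expression in braces is nonnegative when $v=0$. Hence $q$ is finite and
sublinear. The Hahn--Banach theorem gives $\omega\in\RR^d$ with $\omega\cdot v\le q(v)$ for all
$v$. As $q(\pm u)\le\pm z(u)+2C_0$, we get
$$|\omega\cdot u-z(u)|\le2C_0\quad(u\in B),\qquad\|\omega\|_*\le K+2+2C_0 .$$
Put $L_u=\partial_u-i\,\omega\cdot u$, which is linear in $u$. For $u\in B$ it acts as a measure
of norm at most $\Gamma$, and \eqref{eigen} becomes $L_ug=\nu_ug+ih_u$ with
$|\nu_u|_\CM\le3C_0$. All these operators commute. So for every $r\ge1$,
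\begin{equation}\label{power}
L_u^rg=\nu_u^rg+i\sum_{k<r}\nu_u^kL_u^{r-1-k}h_u\ \in\ (3C_0)^r\CF_n+r\Gamma^r\CH .
\end{equation}

\medskip\noindent{\it Step 4. Taylor expansion.}
Choose $1\le r\le C\log(2m)$ with $2m(3C_0)^r/r!\le\frac12$. The rows of
$$H(x,y)=\Gamma^{-r}e^{-\sqrt{\|y\|}}L_x^rg(y),\qquad x\in B,\ y\in\RR^d,$$
have $\dim_\delta\le\rk(g)\le n$. Apply Lemma \ref{skeleton} with $\theta=9n^2\delta$. We obtain
at most $n$ points $u_j\in B$ and functions $p_j$ with $\|p_j\|_B\le2$ such that
\begin{equation}\label{linearize}
\Bigl|L_x^rg(y)-\sum_jp_j(x)L_{u_j}^rg(y)\Bigr|\le50n^2\Gamma^r\delta,\qquad x,y\in B .
\end{equation}
The $p_j$ are the entries of $a(x)M^{-1}$, so they are homogeneous polynomials of degree $r$.
Taylor's formula for $t\mapsto e^{-it\omega\cdot x}g(tx)$ reads
$$g(x)=e^{i\omega\cdot x}\sum_{k<r}\frac{L_x^kg(0)}{k!}
+\int_0^1\frac{(1-t)^{r-1}}{(r-1)!}\,e^{i(1-t)\omega\cdot x}(L_x^rg)(tx)\,dt .$$
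Each $L_x^kg(0)$ is a homogeneous polynomial in $x$, bounded by $\Gamma^k$ on $B$. In the
integral we insert \eqref{linearize} with $y=tx$. By \eqref{power}, we can then replace each
$L_{u_j}^rg$ by a function of Barron norm at most $(r+1)\Gamma^rQ$, with error on $B$ at most
$(3C_0)^r\mathcal E_n(Q)+r\Gamma^r\mathcal E_{\lfloor n/2\rfloor}(Q)$.

By \eqref{poly}, the resulting function agrees on $B$ with one of Barron norm at most
$CK^2nr(Cd\Gamma)^rQ\le AQ$. Its distance from $g$ on $B$ is at most
$$\frac{2n}{r!}\Bigl((3C_0)^r\mathcal E_n(Q)+r\Gamma^r\mathcal E_{\lfloor n/2\rfloor}(Q)\Bigr)
+50n^2\Gamma^r\delta .$$
By the choice of $r$, this proves \eqref{recursion}.

\medskip\noindent{\it Step 5. Solving the recursion.}
If $g\in\CF_0$ then $\|g\|_w\le\delta$, so $\mathcal E_0\le3\delta$. Also $\mathcal E_n\le1$ for
all $n$. These are the cases $j=0$ and $k=0$ of
$$\mathcal E_n(A^k)\le3(8A)^j\bigl((3/4)^k+\delta\bigr),\qquad n\le m,\quad n<2^j .$$
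The general case follows from \eqref{recursion} by induction on $k$, because
$\frac12+\frac18\le\frac34$. Take $j=1+\lfloor\log_2m\rfloor$ and
$k=\lceil4\log(1/\delta)\rceil$.
\end{proof}

\subsection{Proving the lemmas on localization and products}

\begin{proof}[Proof of Lemma \ref{local}]
Extend $F$ by zero outside $2RB$. Let $Z_1,\dots,Z_d$ be independent with density proportional
to $|\check\chi|^2$. Their characteristic function is supported in $[-2,2]$. Put
$K=\lceil Cd^2\Lambda/\theta\rceil\geq 2d^2$, let $\phi$ be the law of
$Y=\frac{2d}K\sum_iZ_ie_i$, and let $g=\phi F$. Then $g$ is continuous, $|g|\le1$, and its
spectrum lies in $\{\max_i|\omega\cdot e_i|\le K/d\}\subset\{\|\omega\|_*\le K\}$.

If $x\in B$ and $x+Y\notin2RB$, then $\|Y\|\ge1$. Hence
$\|F-g\|_B\le(\Lambda+1)\EE\|Y\|\le\theta$. Also $\|Y\|\le\frac1d\sum_i|Z_i|$, and
$t\mapsto e^{\sqrt{1+t}}$ is convex for $t\ge0$. So
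$|\phi|_\CM\le\EE e^{\sqrt{1+|Z_1|}}\le C$ by \eqref{decay}.

Let $V$ be the space given by the Hankel rank, and let $V'$ consist of the functions $v(2\,\cdot)$,
$v\in V$, on $RB$, extended by zero. Let $|\mu|_\CM\le1$ and $\nu=\mu*\phi$, so that
$\mu g(x)=\int F(x+y)\,d\nu(y)$. For $x\in RB$, the integral over $y\in RB$ is uniformly within
$Ce^{-\sqrt R}$ of a member of $V'$. The integral over the remaining $y$ is at most
$Ce^{-\sqrt R}$. For $x\notin RB$ we have $|\mu g(x)|e^{-\sqrt{\|x\|}}\le e^{-\sqrt R}$.

Thus $g\in\CF_m$ for $\delta=Ce^{-\sqrt R}$. If $\delta\le1$, apply Lemma \ref{core}. Otherwise
the asserted error bound exceeds $1$ and there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Lemma \ref{product}]
Apply Lemma \ref{skeleton} to $H(x,y)=F(\frac{x+y}2)$ and set $y=x$. This gives
$\|F-aM^{-1}b\|_B\le2\theta$. Every entry of $a$ and $b$ has the form $F(\frac{\cdot+u}2)$.
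Replace the entries by functions of Barron norm at most $Q$, making errors $\Delta a$ and
$\Delta b$ with entries at most $\theta$ on $B$. The new product has Barron norm at most
$2m^2Q^2/\theta$. It differs from the old one by
$$\Delta a\,(M^{-1}b)+(aM^{-1})\,\Delta b+\Delta a\,M^{-1}\Delta b,$$
which is at most $2m\theta+2m\theta+2m^2\theta$ in modulus. The total error is at most
$8m^2\theta$.
\end{proof}

\subsection{General error bounds}

The lemmas combine to give a statement in which ridge functions do not appear.

\begin{thm}\label{general}
There is an absolute constant $C$ with the following property. Put
$\ell=\log\frac{md\Lambda}{\epsilon\eta}$. Suppose that, on $B$, the function $F$ is bounded by
$1$, is $\Lambda$-Lipschitz and has Hankel rank $(m,e^{-C\ell^4})$. Then
\begin{itemize}
\item[(a)] $E_Q(F,(1-\eta)B)\le\epsilon$ with $\log Q=C\ell^{15}/\eta$;
\item[(b)] if the norm is Euclidean, $E_Q(F,B)\le\epsilon$ with $\log Q=C\ell^{15}$.
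\end{itemize}
\end{thm}

\begin{proof}
(a) This part, like the lemmas, is valid in every dimension $d\geq 1$. For $j\ge0$ let $\CC_j$
consist of the functions
$$x\mapsto F\bigl((1-\eta)(u+2^{-j}x)\bigr),\qquad u\in(1-2^{-j})B .$$
They are defined on $B$, and also on $2^j\eta B$ because $(1-\eta)(1+\eta)\le1$. On both balls
they inherit the three hypotheses on $F$. If $F'\in\CC_j$ and $v\in B$, then
$F'(\frac{\cdot+v}2)\in\CC_{j+1}$.

Let $C_1$ be a large absolute constant and $R=(C_1\ell^4)^2$. We take the constant of the theorem
to be at least $C_1$. Let $J$ be the least integer with $2^J\eta\ge2R$, and put
$\theta=\epsilon(8m^2)^{-J}$. Then $2^J\le4R/\eta$, and
$$\log(4d\Lambda/\theta)\le C'\ell^2\log C_1$$
with $C'$ independent of $C_1$. Apply Lemma \ref{local} to the members of $\CC_J$, with
$\theta/2$ in place of $\theta$. The second term of its error bound is at most
$\exp(C''\ell^4\log C_1-C_1\ell^4)$, with $C''$ independent of $C_1$. For $C_1$ large this is at
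most $\theta/2$, and also $9m^2e^{-\sqrt R}\le\theta$. So
$$E_{Q_J}(F',B)\le\theta\quad(F'\in\CC_J),\qquad\log Q_J\le C\ell^7 .$$
Put $Q_j=2m^2Q_{j+1}^2/\theta$. Lemma \ref{product} and downward induction give
$E_{Q_j}(F',B)\le\epsilon(8m^2)^{-j}$ for $F'\in\CC_j$. Moreover
$$\log(2m^2Q_0/\theta)=2^J\log(2m^2Q_J/\theta)\le C\ell^{15}/\eta .$$
The only member of $\CC_0$ is $F((1-\eta)\,\cdot)$. Undoing the dilation multiplies the Barron
norm by at most $4$.

(b) Put $\theta=\epsilon/(8m^2)$. By Lemma \ref{product} it suffices to approximate
$F_u=F(\frac{\cdot+u}2)$ within $\theta$ on $B$, with Barron norm $\exp(C\ell^{15})$, for each
$u\in B$. Write $u=\alpha v$ with $\|v\|=1$ and $0\le\alpha\le1$, and write $x=tv+x'$ with
$x'\perp v$. Since $(t+\alpha)^2\le2t^2+2$, the function $F_u$ is defined whenever
\begin{equation}\label{room}
\|x'\|^2\le2(1-t^2).
\end{equation}
So each slice of $B$ orthogonal to $v$ lies well inside the domain of $F_u$.

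Let $q=\lceil(6\Lambda/\theta)^2\rceil$. For integers $|k|\le q$ let $t_k=k/q$ and
$\rho_k=\sqrt{1-t_k^2}$. If $x\in B$ and $|t-t_k|\le1/q$, then $\|x'\|^2\le\rho_k^2+2/q$. We
approximate $F_u$ within $\theta$ on this slab by a function $h_k$.

If $\rho_k^2<16/q$, take the constant $h_k=F_u(t_kv)$. The error is at most
$3\Lambda/\sqrt q\le\theta$.

If $\rho_k^2\ge16/q$, then $\|x'\|\le\frac34\sqrt2\rho_k$ on the slab. By \eqref{room}, the
function $y\mapsto F_u(t_kv+\sqrt2\rho_ky)$ is defined on the unit ball of $v^\perp$, and it
inherits the hypotheses on $F$. Apply (a) to it with $\eta=\frac14$ and accuracy $\theta/2$; this
replaces $\ell$ by at most $C\ell$. Composing the approximant with
$x\mapsto x'/(\sqrt2\rho_k)$ gives $h_k$, with $|h_k|_\CB\le q\exp(C\ell^{15})$ and error at most
$\theta/2+\Lambda/q\le\theta$.

The functions $\chi(q\,v\cdot x-k)$, $|k|\le q$, form a nonnegative partition of unity on $B$
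subordinate to the slabs, and have Barron norm at most $Cq^2$. So
$\sum_k\chi(q\,v\cdot x-k)h_k(x)$ is the required approximant.
\end{proof}

\subsection{Proving the main results}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
For Theorem \ref{thm1} put $\eta=\frac12$. Let $N=md\Lambda/(\epsilon\eta)$. Since
$0\in\CR_{m,s}$, we can choose $g\in\CR_{m,s}$ with $\|f-g\|_B\le1$ and
$\|f-g\|_B\le\dist(f,\CR_{m,s})+\epsilon/4$. Then $\|g\|_B\le2$.

Let $\phi$ be the density of $\frac1d\sum_iU_ie_i$, where the $U_i$ are independent with density
$\chi$. It is supported in $B$. Expanding $\partial_u=\sum_i\xi_i(u)\partial_{e_i}$ shows that
$\|\partial_{u_1}\cdots\partial_{u_r}\phi\|_{L_1}\le(Cd^2)^r(r!)^2$ for $u_i\in B$. With
$\tau=\epsilon/(12\Lambda)$ put
$$G(x)=\frac12\int g\bigl((1-2\tau)x+\tau y\bigr)\phi(y)\,dy .$$
This is a member of $\CR_{m,s}$ with smooth terms. For $\|x\|\le1+\tau$ only values of $g$ on $B$
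enter. So $G$ satisfies \eqref{gevrey} with $K=Cd^2/\tau$, and in particular it is $K$-Lipschitz
and bounded by $1$ on $B$. Also
$$\|f-2G\|_B\le\|f-g\|_B+3\tau\Lambda\le\dist(f,\CR_{m,s})+\epsilon/2 .$$

Apply Lemma \ref{ridgerank} with $n=\lceil C_2N^5\rceil$, where $C_2$ is a large absolute
constant. Then
$$\ell:=\log\frac{4m'dK}{\epsilon\eta}\le Cs\log(C_2N),$$
with $C$ independent of $C_2$. As $s\le N$, for $C_2$ large the number $18(m')^22^{-n}$ is below
the threshold $e^{-C\ell^4}$ of Theorem \ref{general}. Apply that theorem to $G$ with accuracy
$\epsilon/4$. Part (b) gives Theorem \ref{thm1}, and part (a) gives the first assertion of
Theorem \ref{thm2}.

For the second assertion, use the first with accuracy $\epsilon/2$ and $\eta=\epsilon/(2\Lambda)$.
Replace the approximant $h$ by $h((1-\eta)\,\cdot)$, and note that
$\|f-f((1-\eta)\,\cdot)\|_B\le\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
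We use the sampling argument of \cite{Barron,KB}. Apply Theorem \ref{thm1} with accuracy
$\epsilon/2$, and let $h$ be the real part of the approximant, so that $|h|_\CB\le Q$. By
Taylor's formula, on $[-1,1]$ the function $\cos(at+b)$ is $C(1+|a|)^2$ times an average of
functions $\pm\sigma(t-b')$ with $|b'|\le2$. Hence
$h(x)=CQ\,\EE[\pm\sigma(w\cdot x-b)]$ on $B$, for a random sign, unit vector $w$ and
$b\in[-2,2]$.

Let $f_n$ be the mean of $n$ independent samples of $\pm CQ\sigma(w\cdot x-b)$. Symmetrization
and the contraction principle \cite[Theorem 4.12]{LT} give, with independent random signs
$\varepsilon_k$,
$$\EE\|h-f_n\|_B\le\frac{CQ}n\,\EE\sup_{x\in B}\Bigl|\sum_k\varepsilon_k(w_k\cdot x-b_k)\Bigr|
\le\frac{CQ}{\sqrt n}.$$
Take $n=\lceil(2CQ/\epsilon)^2\rceil$ and enlarge the constant in $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $T=\lfloor(32/31)^{d/2}\rfloor$, and let $a_1,\dots,a_d$ be independent and uniform in
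$\{1,\dots,T\}$. If $|\sin\theta|\ge2/T$, then
$\EE\sin^2(a_j\theta)\ge\frac12-\frac1{2T|\sin\theta|}\ge\frac14$. The remaining $\theta$ make up
at most a fraction $2/T$ of $[-\pi,\pi]$. Averaging over the $a_j$, we can fix them so that
\begin{equation}\label{smallint}
\frac1{2\pi}\int_{-\pi}^\pi2|\sin\theta|\prod_j\Bigl(1-\frac{\sin^2(a_j\theta)}8\Bigr)d\theta
\le\frac8{T^2}+2\Bigl(\frac{31}{32}\Bigr)^d\le\frac{10}{T^2}.
\end{equation}

Let $Y$ have independent coordinates taking the values $-1,0,1$ with probabilities
$\frac14,\frac12,\frac14$, and let $\Sigma=\sum_ja_j|Y_j|$. Choose an integer $t$ with
$\mathbb P(\Sigma=t)\ge1/(2dT)$. Let $X_0\subset\{-1,0,1\}^d$ be the set where
$\Sigma\in\{t,t+2\}$, and let $X$ consist of the points of $[-1,1]^d$ within distance $\frac14$
of $X_0$.

Let $\varrho$ be the continuous function that is $0$ on $[-\frac14,\frac14]$, is $1$ outside
$(-\frac34,\frac34)$ and is linear in between. It is a combination of four ReLUs. Put
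$f(x)=\sum_ja_j\varrho(x_j)-t-1$. On each box of $X$ this function is constant and equal to
$\pm1$. Distinct boxes are at distance at least $\frac12$, so $f$ is $4$-Lipschitz on $X$.

For all $\theta$ and $\omega$,
$$\bigl|\EE e^{i\theta\Sigma+i\omega\cdot Y}\bigr|
=\prod_j\frac{|1+e^{ia_j\theta}\cos\omega_j|}2
\le\prod_j\Bigl(\frac{1+|\cos a_j\theta|}2\Bigr)^{1/2}
\le\prod_j\Bigl(1-\frac{\sin^2(a_j\theta)}8\Bigr).$$
Put $\Phi=\mathbf 1_{\{\Sigma=t+2\}}-\mathbf 1_{\{\Sigma=t\}}$. Fourier inversion in $\theta$ and
\eqref{smallint} give $|\EE\,\Phi e^{i\omega\cdot Y}|\le10/T^2$ for every $\omega$. Since
$\Phi=f(Y)$ when $Y\in X_0$ and $\Phi=0$ otherwise, $\|f-h\|_X\le\frac12$ implies
$$\frac1{4dT}\le\operatorname{Re}\EE\,\Phi h(Y)\le\frac{10}{T^2}|h|_\CB .$$
This is the asserted bound.
\end{proof}

\section{Conclusion and Discussion}

For Lipschitz functions on the Euclidean ball, the number of ridge functions needed for
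uniform approximation and the Barron norm needed determine each other up to a quasi-polynomial.
Large weights, special activation functions and parallel branches reading polylogarithmically
many linear features give no larger gain over a shallow ReLU network with moderate weights. The
same holds for CNNs that, as in \cite{FFHZ}, extract linear features and then add functions of
the separate features. A larger gain from a deep CNN requires nonlinear layers that combine many
features.

Three questions remain open. We have not optimized the exponent $15$, and we do not know whether
a polynomial bound holds for $s=1$. For general norms our bound on the whole ball has the factor
$\Lambda/\epsilon$ in the exponent, and we do not know whether it can be removed for the cube.
Finally, our conclusions restrict to the sphere, but the hypothesis must hold on the solid ball.
A ridge sum can be bounded on the sphere and arbitrarily large inside, as the multiples of
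$x_1^2+\dots+x_d^2-1$ show, so a hypothesis on the sphere alone needs a further idea.

\end{document}
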